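\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spr}{spread}

\begin{document}

\title{Coverage Outweighs Frequency: Which Labels Survive Weighted Aggregation in Asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A label held by few clients can vanish from a federated model even when those clients have many examples of it. FedRAW responds by giving such clients larger weights in a deduplicated buffer. We ask how coverage trades against sample count, and whether any weights can keep all labels. We study softmax classifiers with overlapping classes and a large number $Q$ of local steps. For models with free logits, we prove that local SGD acts as a Euclidean projection determined by the client's label set, up to an error independent of $Q$. The global logits therefore equal $\zeta^t\log Q+O(1)$, where $\zeta^t$ depends only on the label sets, the weights, and the arrival order. With a full buffer and fixed weights, only labels of maximal weighted coverage are eventually predicted, whatever their frequencies. Some weighting keeps the test loss bounded if and only if the label sets form a balanced collection in the sense of Bondareva and Shapley. The same criterion holds for gradient descent on linear models with centered features. In an explicit federation, FedRAW gives the rare label the largest share of its objective, yet that label has accuracy zero.
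\end{abstract}

\noindent\textbf{\textit{Impact Statement}---}Aggregation weights are often chosen to give each label a fair share of the training objective. With long local training, the relevant quantity is the total weight of the clients that hold a label at all. A linear program on the label sets tells the server, before training, whether this quantity can be equalized. If it cannot, no tuning of client weights removes the failure in the models studied here.

\section{Introduction}

Buffered asynchronous federated learning (FL) forms the global model by averaging recently returned client models. Bajpai et al.~\cite{fedraw} observed that this can erase labels held by few clients while overall accuracy stays high, and called the effect \textbf{silent rarity failure}. They stress that the scarce resource is \textbf{label coverage}, the number of clients holding a label, and that the failure persists when the holders have ample data. Their method, FedRAW, keeps one buffer entry per client and weights it by a rarity score.

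Their convergence analysis does not distinguish coverage from sample count. It concerns a mixture $\bar F=\sum_i\pi_iF_i$ of the client losses. If clients differ only in their label frequencies $f_{il}$, then $\bar F$ depends on label $l$ only through its \emph{share} $\sum_i\pi_if_{il}$. Two holders with many examples are then interchangeable with twenty holders with few.

This leaves a basic question: \textit{why should coverage matter separately from sample count, and can client weights always compensate for it?}

The answer lies in what a client does to a label that it lacks. Over $Q$ local steps, the client pushes the logit of that label about $\log Q$ below the logits of its own labels. Frequencies change the differences among its own labels by only a constant. Averaging thus multiplies coverage differences by $\log Q$, and for large $Q$ these differences override the input. Proving this requires control of local runs that start far from zero and of errors passed through arbitrarily many stale aggregations. Our contributions are:
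\begin{itemize}
\item We prove a \emph{coverage law} for models with free logits. The FedRAW iterates follow a recursion of averaged projections defined by the label sets, for every buffer size $K\ge2$ and every arrival order with bounded gaps (Theorem~\ref{thm:law}). With exact gradients, the error is bounded uniformly in $Q$ and in time.
\item We determine which labels the recursion discards. In particular, if every holder of a label also holds some more widely held label, no weights protect it (Propositions~\ref{prop:equal}--\ref{prop:fixed}).
\item We show that weighting can prevent the failure exactly when the label sets are balanced (Theorem~\ref{thm:balance}). We also give a label-wise server rule that needs no balance (Proposition~\ref{prop:fix}).
\item For linear models with shared features, we prove the same criterion under gradient descent and the whole law under proximal training (Theorem~\ref{thm:features}).
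\end{itemize}

\section{Related Work}

\subsection{Buffered and Weighted Aggregation}
FedBuff~\cite{fedbuff} buffers client increments, and FedFa~\cite{fedfa} averages a sliding window of client models. FedRAW~\cite{fedraw} adds deduplication and rarity weights. Listo Zec et al.~\cite{zec} choose weights so that the mixture of label distributions approaches a target. These works reason about a weighted sum of client losses. We show that such a sum does not predict which labels survive long local training.

\subsection{Missing Labels in FL}
Li and Zhan~\cite{fedrs} noted that local softmax training only ever pushes a missing class away. Their method and its successors~\cite{fedlc,fedvls} change the local loss. Deng et al.~\cite{fedlsm} and Breitholtz et al.~\cite{breitholtz} aggregate the classifier label by label, together with modified local training. We keep the ordinary loss and compute the accumulated effect of the push.

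\subsection{Implicit Bias and Projections}
Gradient descent on logistic losses diverges logarithmically along a maximum-margin direction~\cite{soudry,ji}. Thrampoulidis~\cite{ntp} extended this to targets with sparse support, and our polyhedra are instances of his constraint sets. Zhao et al.~\cite{zhao} showed that the divergent part of the logits depends only on the support pattern. These results concern a single learner.

Evron et al.~\cite{evron} related weakly regularized continual learning to sequential projections. Closest to our work, Zhu et al.~\cite{zhu} related federated averaging with many local steps to parallel projections. Both treat jointly separable data, where the constraint sets intersect. Here the data are not separable, and the constraint sets of clients with different label sets are disjoint. The compromise among these sets determines the classifier.

\section{The Label-Set Recursion}

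\subsection{Data and Local Training}
There are $L\ge2$ labels, $N$ clients, and a finite input set $\mathcal X$. Client $i$ has distribution $P_i(x,l)=f_{il}P(x\mid l)$, label set $Y_i=\{l:f_{il}>0\}$, and $d_i=|Y_i|$. Classes overlap: $P(x\mid l)>0$ for all $x$ and $l$. The label sets are \emph{connected}, meaning that the graph joining two labels whenever some client holds both is connected.

Until Section~\ref{sec:features}, the model has a free logit vector $\theta(x)\in\mathbb R^L$ for each input and predicts a label with the largest logit. Client $i$ runs $Q_i=m_iQ$ steps of size $\eta$ on its softmax cross-entropy $F_i$. The fixed positive integers $m_i$ represent relative dataset sizes. The steps use either exact gradients or independent minibatches of a fixed size (SGD). We write $G_i(\theta)$ for the result. Training starts at $\theta^0=0$, so the logits remain in $H=\{z:\sum_lz_l=0\}$.

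\subsection{Buffer and Weights}
We use the buffer of~\cite{fedraw}, with capacity $2\le K\le N$. At each event $t\ge1$, one client returns a model. If that client has an entry, the entry is overwritten in place. Otherwise the model is \emph{inserted}, and the earliest inserted entry is evicted if the capacity is exceeded. Let $B_t$ be the resulting set of buffered clients, and call $t$ \emph{full} if $|B_t|=K$. The global model is $0$ until the first full event, and from then on it is
\begin{equation}\label{eq:server}
\theta^t=\sum_{i\in B_t}w_i^t\,G_i\big(\theta^{s_i(t)}\big).
\end{equation}
The returning client restarts from $\theta^t$. Here $s_i(t)$ is the event at which the buffered job of client $i$ started, and we call it a \emph{parent} of $t$.

The arrival sequence is fixed, and every client arrives at least once in any $\tau$ consecutive events. Hence all events $t\ge\tau$ are full and $t-2\tau<s_i(t)<t$.

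The weights $w_i^t$, $i\in B_t$, sum to one and are at least some fixed $\omega>0$. They are otherwise arbitrary and may depend on the models returned so far. This covers uniform weights, the FedRAW weights
\[
w_i^t\propto S_i=\sum_l\frac{f_{il}}{|\{j:l\in Y_j\}|},
\]
and their capped version. The \emph{weighted coverage} of label $l$ is
\[
W_l^t=\sum_{i\in B_t:\;l\in Y_i}w_i^t .
\]

\subsection{The Recursion}
Let $\cC_i$ be the set of $z\in H$ that are constant on $Y_i$ and satisfy $z_k\le z_l-1$ for all $l\in Y_i$ and $k\notin Y_i$. Let $\Pi_i$ be the Euclidean projection onto $\cC_i$. Set $\zeta^t=0$ until the first full event, and from then on
\begin{equation}\label{eq:rec}
\zeta^t=\sum_{i\in B_t}w_i^t\,\Pi_i\,\zeta^{s_i(t)}.
\end{equation}
Given the weights, this recursion involves no inputs, frequencies, or dataset sizes. We write
\[
\lambda=\log Q,\qquad v_i=\one_{Y_i}-\tfrac{d_i}{L}\one,
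\]
and $\spr(z)=\max_lz_l-\min_lz_l$. The vector $\sum_iw_i^tv_i$ is $W^t$ with its mean subtracted.

\section{Analysis}

We first describe the solutions of \eqref{eq:rec} and then show that training follows them. Positive constants $c$ and $C$ may change between lines. They may depend on the distributions and on $m_i,\eta,N,\tau,\omega$, but never on $Q$ or $t$.

\subsection{Which Labels the Recursion Favors}

\begin{proposition}[Projection formula]\label{prop:proj}
For $a>0$, the projection $y$ of $z\in H$ onto $a\cC_i$ has $y_l=h$ on $Y_i$ and $y_k=\min(z_k,h-a)$ off $Y_i$, where $h$ is the unique solution of
\begin{equation}\label{eq:level}
d_ih+\sum_{k\notin Y_i}\min(z_k,h-a)=0 .
\end{equation}
In particular, $\Pi_iz=v_i$ if $z_k\ge-d_i/L$ for all $k\notin Y_i$.
\end{proposition}

The left side of \eqref{eq:level} is continuous with slope at least $d_i$, so $h$ exists and is unique. Let $y'\in a\cC_i$ equal $h'$ on $Y_i$. Since $z-y$ sums to zero,
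\[
\langle z-y,y'-y\rangle=\sum_{k\notin Y_i}(z_k-y_k)\big[(y_k'-h')-(y_k-h)\big].
\]
We have $z_k\ge y_k$, and strict inequality forces $y_k-h=-a\ge y'_k-h'$. The sum is therefore nonpositive, which characterizes the projection. For the last claim, take $h=1-d_i/L$. $\square$

\begin{proposition}[Label sets of equal size]\label{prop:equal}
If all $d_i=d$, then $\zeta_l^t=W_l^t-d/L$ at every full event.
\end{proposition}

By induction, every coordinate of every parent is at least $-d/L$, so each projection in \eqref{eq:rec} equals $v_i$. $\square$

\begin{proposition}[Dominated labels]\label{prop:dom}
If every holder of $l$ also holds $k$, then $\zeta_k^t-\zeta_l^t\ge W_k^t-W_l^t\ge0$ at every full event.
\end{proposition}

Suppose that $z_k\ge z_l$. By Proposition~\ref{prop:proj}, $(\Pi_iz)_k-(\Pi_iz)_l$ is zero if client $i$ holds both labels, at least one if it holds only $k$, and nonnegative if it holds neither. Average and use induction. $\square$

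\begin{proposition}[Fixed weights]\label{prop:fixed}
Let $K=N$ and let the weights be fixed. Then $\zeta^t$ converges to the unique minimizer $\zeta$ of $\sum_iw_i\dist(z,\cC_i)^2$ on $H$. With $W_{\max}=\max_kW_k$, every label satisfies
\begin{equation}\label{eq:gap}
W_{\max}-W_l\;\le\;\max_k\zeta_k-\zeta_l\;\le\;\frac{W_{\max}-W_l}{W_l}.
\end{equation}
\end{proposition}

Connectedness makes the objective coercive. As usual for averaged projections~\cite{combettes}, any minimizer satisfies $\zeta=\sum_iw_i\Pi_i\zeta$. Lemma~\ref{lem:stable} in the supplement, applied to the constant sequence $\zeta$, gives $\zeta^t\to\zeta$ and hence uniqueness.

Let $k$ maximize $\zeta_k$, and put $g_l=\zeta_k-\zeta_l\ge0$. Let $h_i$ be the value of $\Pi_i\zeta$ on $Y_i$, and put $b_i=\zeta_k-h_i+1$. If $b_i<0$, the projection would leave the coordinates off $Y_i$ unchanged. Then $h_i$ would be the mean of $\zeta$ on $Y_i$, which gives $b_i\ge1$. So $b_i\ge0$. Now
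\[
(\Pi_i\zeta)_l=h_i-1+\one\{l\in Y_i\}-\one\{l\notin Y_i\}(g_l-b_i)_+ ,
\]
and the last term vanishes for $l=k$. Averaging and subtracting,
\[
g_l=W_k-W_l+\sum_{i:\,l\notin Y_i}w_i(g_l-b_i)_+ .
\]
The sum lies in $[0,(1-W_l)g_l]$, so $W_lg_l\le W_k-W_l\le g_l$ for all $l$. This gives $W_k=W_{\max}$ and \eqref{eq:gap}. $\square$

\subsection{The Coverage Law}

\textit{Step size.} For models with free logits we fix
\[
0<\eta\le\tfrac1{24}\min_{i,\;x,\;l\in Y_i}P_i(x)\,P_i(l\mid x)^2 .
\]
All statements below are for sufficiently large $Q$.

\begin{theorem}[Coverage law]\label{thm:law}
With exact gradients, for all $t$,
\begin{equation}\label{eq:law}
\max_x\big\|\theta^t(x)-\zeta^t\log Q\big\|\le C .
\end{equation}
With SGD, for each $t\le\exp(Q^{1/4})$ and $1\le\nu\le\log Q$, the left side is at most $C\nu$ with probability at least $1-e^{-\nu}$.
\end{theorem}

The proof is in Supplementary Sections~\ref{s:local} and~\ref{s:stable}. It shows that each local run is within a constant of a projection, and that the buffer forgets errors geometrically.

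\begin{corollary}[Zero accuracy]\label{cor:zero}
Fix $\gamma\in(0,1]$. If $\zeta_l^t\le\max_k\zeta_k^t-\gamma$, then $\theta^t$ predicts label $l$ at no input. This holds for all $t$ with exact gradients. With SGD it holds for each $t\le\exp(Q^{1/4})$, outside an event of probability $Q^{-c\gamma}$.
\end{corollary}

Take $\nu=\gamma\lambda/(3C)$. At every input, some logit exceeds that of $l$ by at least $\gamma\lambda-2C\nu>0$. $\square$

With Proposition~\ref{prop:fixed}, this answers the first half of our question. For a full buffer with fixed weights, every label whose weighted coverage is not maximal has accuracy zero after a number of events independent of $Q$. For label sets of equal size, Proposition~\ref{prop:equal} gives the same conclusion for FedRAW at every full event and for every $K$, with coverage measured in the current buffer.

\subsection{When Weighting Can Succeed}

The label sets are \emph{balanced} if some strictly positive probability vector $w$ on the clients gives all labels the same weighted coverage. This is the balanced collection of cooperative game theory~\cite{bondareva,shapley}, and it can be tested by linear programming. \emph{Test loss} means cross-entropy under a fixed distribution with positive mass on every pair $(x,l)$. If $\sigma$ is the largest spread of the logits over the inputs, the test loss lies between $c\sigma$ and $\sigma+\log L$.

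\begin{theorem}[Balance criterion]\label{thm:balance}
Suppose that clients use exact gradients.
\begin{enumerate}
\item[(a)] If the label sets are balanced, then $K=N$ with the balancing weights keeps the test loss at most $C$ at all events.
\item[(b)] Otherwise, for every $K$ and every choice of weights, any $3\tau$ consecutive events contain one at which some label has accuracy zero and the test loss is at least $c\log Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), $\sum_iw_i\Pi_i0=\sum_iw_iv_i=0$. So $\zeta^t=0$ for all $t$, and \eqref{eq:law} applies.

In (b), there is a client $j$ such that $\sum_iw_iv_i\ne0$ for every probability vector with $w_j>0$. Otherwise we could average one zero-sum choice for each $j$ and obtain balancing weights. By compactness, $\spr(\sum_iw_iv_i)\ge\gamma_0>0$ whenever $w_j\ge\omega$.

Client $j$ arrives at some event $t$ among the last $\tau$ of the given events. This event is full, and its parents are among the given events. Either some parent $s$ has $\spr(\zeta^s)\ge1/L$, or all coordinates of all parents exceed $-1/L$. In the second case, Proposition~\ref{prop:proj} gives $\zeta^t=\sum_iw_i^tv_i$, whose spread is at least $\gamma_0$. Apply Theorem~\ref{thm:law} and Corollary~\ref{cor:zero} at $s$ or at $t$.
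\end{proof}

The next result identifies the bounded term in \eqref{eq:law}, which is where sample counts enter. It is proved in Section~\ref{s:const}.

\begin{theorem}[Coverage versus sample count]\label{thm:const}
Use exact gradients, $K=N$, and fixed weights. Suppose that all $d_i$ are equal or that the weights are balancing. Then, up to a term that does not depend on $l$, and uniformly over full events,
\begin{equation}\label{eq:const}
\begin{split}
\theta_l^t(x)={}&W_l\log\big(\eta Q\,P(x\mid l)\big)\\
&+\sum_{i:\,l\in Y_i}w_i\log\frac{L\,m_if_{il}}{d_i}+o(1).
\end{split}
\end{equation}
\end{theorem}

Multiplying the counts $m_if_{il}$ of one label by $\alpha$ adds only $W_l\log\alpha$ to its logit. Multiplying all datasets by $\alpha$ widens its deficit to a better covered label $k$ by $(W_k-W_l)\log\alpha$. Among the labels of maximal coverage, \eqref{eq:const} is the Bayes rule for a prior proportional to a weighted geometric mean of $m_if_{il}/d_i$ over the holders. The failure can thus be silent: the common labels remain well separated from one another while the rare ones disappear.

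The obstruction in Theorem~\ref{thm:balance} comes from giving each client a single weight. A server that treats labels separately avoids it.

\begin{proposition}[Label-wise aggregation]\label{prop:fix}
Use exact gradients and suppose that all $d_i<L$. When client $i$ returns a model $y$, let the server change only the labels $l\in Y_i$, by
\[
\theta_l(x)\leftarrow y_l(x)-\frac{\sum_{k\notin Y_i}y_k(x)}{L-d_i}-\log\frac{\eta Q_if_{il}L}{d_i}.
\]
Once every label has been updated, $\theta_l^t(x)=\log P(x\mid l)+o(1)$, uniformly in $t$ and in the arrival order.
\end{proposition}

Suppose that all entries so far are at most $1+\max_{x,l}|\log P(x\mid l)|$ in absolute value. The assigned value does not change if the client's starting logits are centered. By Lemma~\ref{lem:const} in the supplement, it equals $\log P(x\mid l)+o(1)$, which preserves the bound. $\square$

The limiting classifier here maximizes mean per-class accuracy.

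\subsection{Shared Features}\label{sec:features}

Now let the logits be $\langle\theta_l,\psi(x)\rangle$ with $\psi(x)=(1,\chi(x))$. We assume that the features are \emph{centered}: $0$ lies in the interior of the convex hull of $\chi(\mathcal X)$. This holds after subtracting a mean and removing redundant coordinates. The model need not be well specified. We identify $z\in H$ with the model whose biases are $z$ and whose other parameters are zero. Fix $0<\eta\le1/\max_x\|\psi(x)\|^2$. Constants may now also depend on $\psi$.

\begin{theorem}[Linear models]\label{thm:features}
If clients run gradient descent, the following hold.
\begin{enumerate}
\item[(a)] There is $\rho>0$ such that, if $\|\sum_iw_i^tv_i\|\le\rho/2$ at all full events, then $\|\theta^t-\lambda\sum_iw_i^tv_i\|\le C$ at all of them. In particular, balancing weights keep the test loss bounded.
\item[(b)] If the label sets are not balanced, any $3\tau$ consecutive events contain one with test loss at least $c\log Q$.
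\item[(c)] Suppose that at a full event $t\le Q^{1/4}$, all buffered clients hold label $k$ and one of them lacks label $l$. Then $l$ has accuracy zero.
\end{enumerate}
If clients instead take the proximal step~\cite{fedprox}
\[
G_i(\theta)=\arg\min_{y}\ \eta Q_iF_i(y)+\tfrac12\|y-\theta\|^2,
\]
then $\|\theta^t-\lambda\zeta^t\|\le C\sqrt{\lambda\log\lambda}$ for all $t$. Hence the conclusion of Corollary~\ref{cor:zero} holds for all $t$.
\end{theorem}

The proof is in Section~\ref{s:feat}.

\noindent\textbf{Remarks.}
\emph{(i) Relation to the FedRAW bound.} The convergence theorem of~\cite{fedraw} requires $\eta Q$ to be small. Our results concern large $\eta Q$, which arises when datasets grow while the step size, batch size, and number of epochs stay fixed.
\emph{(ii) Full coverage.} If every client holds every label, then $\zeta^t=0$, however skewed the frequencies are.

\section{Evaluation on Explicit Federations}

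The numbers in this section are computed from the theorems, for free logits and exact gradients.

\subsection{The Largest Share Does Not Save a Label}
Take $30$ clients and three labels. Twenty-eight clients hold labels $1$ and $2$ in equal proportion. One holds $\{1,3\}$ and one holds $\{2,3\}$, each with $90\%$ of its data on the rare label $3$. The FedRAW scores are $1/29$ for common clients and $13.15/29$ for the two rare clients.

Let $K=N$, give each rare client weight $w$, and split the remainder equally. Then $W_3=2w$ and $W_1=W_2=1-w$. Table~\ref{tab:ex} compares four choices. FedRAW gives label $3$ a share of $0.436$ in $\bar F$, against $0.282$ for each other label, and label $3$ is still never predicted. It survives only if $w\ge1/3$. The weight cap of $0.3$ proposed in~\cite{fedraw} against misreporting excludes all such weights.

\begin{table}[t]
\centering
\caption{The three-label federation with $K=N$ and large $Q$.}\label{tab:ex}
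\begin{tabular}{lcccc}
\toprule
Weights & Share of 3 & $W_3$ & $W_1=W_2$ & Labels left\\
\midrule
Uniform & 0.060 & 0.067 & 0.967 & 1, 2\\
Equal shares & 0.333 & 0.370 & 0.815 & 1, 2\\
FedRAW & 0.436 & 0.484 & 0.758 & 1, 2\\
Balancing & 0.600 & 0.667 & 0.667 & 1, 2, 3\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Effect of Buffer Composition}
Run FedRAW on the same federation with $K=10$. With no rare client buffered, $W^t=(1,1,0)$. With only the holder of $\{1,3\}$ buffered, $W^t\approx(1,0.41,0.59)$, and the model outputs label $1$ on every input. With both rare clients buffered, $W^t\approx(0.62,0.62,0.77)$, and it outputs label $3$ on every input.

\subsection{The EMNIST Coverage Pattern}
In the EMNIST partition of~\cite{fedraw}, each rare label has two holders and each of the $44$ common labels has twenty. Suppose that the two holders of a rare label share a common label, as they must if each holds more than $22$ of them. By Proposition~\ref{prop:dom}, in our model the rare label has accuracy zero whenever the buffer contains one of the other eighteen holders of that common label. This is true for every choice of weights.

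\section{Limitation}
The results are asymptotic in $Q$, and the constants are not optimized. The experiments of~\cite{fedraw} use short local runs and deep networks, so we do not claim to account for their measured accuracies. We assume that all classes overlap, and the conclusions should not be expected for separable classes. For gradient descent with shared features we prove the balance criterion in full, but the exact law only near balance. Whether it holds far from balance remains open.

\section{Conclusion}
Under long local training, weighted coverage enters the global logits at order $\log Q$, while sample counts enter at order one. Client weights can cancel the leading term exactly when the label sets are balanced. For other label sets, preventing the failure requires more than one weight per client, such as aggregation by label or a different local loss.

\section*{Supplementary Material}
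\setcounter{section}{0}
\renewcommand{\thesection}{S-\Roman{section}}

\section{Local Training Is a Projection}\label{s:local}

Fix a client and an input $x$, and drop the client index. Put $M=Q_i$, $P=P_i(x)$, $q=P_i(\cdot\mid x)$, and $q_*=\min_{l\in Y}q_l$. The logits at $x$ evolve by
\[
z^{n+1}=z^n-\eta(a_np^n-c_n),\qquad p_l^n=e^{z_l^n}/Z_n,
\]
where $Z_n=\sum_le^{z^n_l}$. Here $a_n\in[0,1]$ is the fraction of the minibatch at $x$, and the vector $c_n\ge0$ splits this fraction among the labels of $Y$. The pairs $(a_n,c_n)$ are independent with mean $(P,Pq)$. For exact gradients they equal this mean.

\begin{lemma}[Local projection]\label{lem:local}
Let $z^0\in H$ with $\|z^0\|\le\sqrt Q$, and let $1\le\nu\le Q^{1/3}$. With probability at least $1-e^{-\nu}$, the point $z^M$ is within $C\nu$ of the projection of $z^0$ onto $\lambda\cC$. With exact gradients it is within $C$.
\end{lemma}

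\begin{proof}
The second claim follows from the first with $\nu=1$, since the run is then deterministic.

\emph{(a) The loss becomes bounded.} We use an exponential drift argument in the style of Hajek~\cite{hajek}. Let $\ell_n=-\sum_lq_l\log p_l^n$ and $\Delta=\ell_{n+1}-\ell_n$. This loss has gradient $p-q$, of norm at most $\sqrt2$, and Hessian at most $I/2$. Each step has norm at most $\sqrt2\eta$. So $|\Delta|\le2\eta\le1$, and given $z^n$,
\[
\E e^{\Delta}\le1+\E\Delta+\E\Delta^2\le1-\eta P\|p^n-q\|^2+5\eta^2 .
\]
If $\ell_n>\log(2/q_*)$, then $p_l^n<q_*/2$ for some $l\in Y$. The step-size condition then gives $\E e^\Delta\le1-\eta^2$. Otherwise $e^{\ell_{n+1}}\le6/q_*$. Hence
\[
\E e^{\ell_{n+1}}\le(1-\eta^2)\,\E e^{\ell_n}+6/q_* .
\]
Since $\ell_0\le\log L+\sqrt{2Q}$, we have $\E e^{\ell_n}\le C$ for all $n\ge M/2$. Let $J=\{n:M/2\le n<M\}$. By the Markov and Hoeffding inequalities, with probability at least $1-e^{-\nu}$,
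\begin{equation}\label{eq:good}
\ell_M\le C\nu,\quad\sum_{n\in J}e^{\ell_n}\le CMe^\nu,\quad\sum_{n\in J}a_n\ge\frac{PM}4 .
\end{equation}
Assume \eqref{eq:good} from now on. Let $h_n$ be the mean of $z^n$ on $Y$. Since $0\le-\log p_l^n\le\ell_n/q_*$ on $Y$,
\begin{equation}\label{eq:held}
z_l^M=h_M+O(\nu)\qquad(l\in Y).
\end{equation}
If $d=L$, then $h_M=0$ and we are done. Assume $d<L$.

\emph{(b) Missing labels share one clock.} Let $U_n=\sum_{j<n}\eta a_j/Z_j$. For $k\notin Y$, put $A_k^n=e^{-z_k^n}$. Then $A_k^{n+1}=A_k^ne^{\eta a_np_k^n}$ and $A_k^np_k^n=1/Z_n$. Writing $\Delta U_n=U_{n+1}-U_n$, we get
\begin{equation}\label{eq:incr}
\Delta U_n\le A_k^{n+1}-A_k^n\le e^{\eta p_k^n}\Delta U_n .
\end{equation}
Summing gives
\begin{equation}\label{eq:clock}
A_k^0+U_n\le A_k^n\le A_k^0+2U_n .
\end{equation}
Since $z^n\in H$, we have $e^{h_n}=\prod_{k\notin Y}(A_k^n)^{1/d}$. Thus $h_n$ is nondecreasing, with increments at most $1$.

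\emph{(c) Lower bound on the clock.} The ratio $e^{h_n}/Z_n$ is the geometric mean of $p^n$ on $Y$, so it is at least $e^{-\ell_n/q_*}$. By \eqref{eq:good}, at most $PM/8$ indices in $J$ have $e^{\ell_n}>8Ce^\nu/P$. The other indices have $\sum a_n\ge PM/8$. Therefore
\[
U_Me^{h_M}\ge\eta\sum_{n\in J}a_ne^{h_n}/Z_n\ge Qe^{-O(\nu)} .
\]

\emph{(d) Upper bound on the clock.} Let $j<M$ be the last index with $U_j\le U_M/2$. By \eqref{eq:clock}, $A_k^M\le4A_k^{j+1}$ for all $k\notin Y$. So $h_M-h_j\le L\log4+1$. Using $Z_n\ge e^{h_n}$,
\[
U_M/2\le U_M-U_j\le\eta Me^{-h_j}\le CQe^{-h_M}.
\]

\emph{(e) Assembling.} By (c) and (d), $-\log U_M=h_M-\lambda+O(\nu)$. Then \eqref{eq:clock} gives
\[
z_k^M=\min(z_k^0,h_M-\lambda)+O(\nu)\qquad(k\notin Y).
\]
The coordinates of $z^M$ sum to zero, so $h_M$ solves \eqref{eq:level} with $a=\lambda$ up to $O(\nu)$. The slope in \eqref{eq:level} is at least one, so $h_M$ is within $O(\nu)$ of the exact solution. Equation~\eqref{eq:held} and Proposition~\ref{prop:proj} finish the proof.
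\end{proof}

\section{The Buffer Forgets Errors}\label{s:stable}

\begin{lemma}[Stability]\label{lem:stable}
In a Euclidean space, let $V_1,\dots,V_N$ be subspaces with $\bigcap_iV_i=\{0\}$. Let $\Pi_i$ be the projection onto any nonempty closed convex subset of $V_i$. Let $\zeta^t$ satisfy \eqref{eq:rec} at full events, and let $\xi^t$ be any sequence. At full events put
\[
\varepsilon_t=\Big\|\xi^t-\sum_{i\in B_t}w_i^t\,\Pi_i\xi^{s_i(t)}\Big\|,
\]
and at earlier times $t\ge0$ put $\varepsilon_t=\|\xi^t-\zeta^t\|$. Then
\[
\|\xi^t-\zeta^t\|\le C\max_{0\le s\le t}r^{t-s}\varepsilon_s ,
\]
where $C$ and $r<1$ depend only on $N,\tau,\omega$ and the $V_i$.
\end{lemma}

\begin{proof}
Let $R=3N^2\tau$, and first let $t\ge R+\tau$.

\emph{(a) Every client occurs in the recent ancestry.} Fix a client $j$. Call an event $u\in[t-R,t]$ \emph{marked} if $j\in B_u$ or if $u$ has a marked parent. We claim that $t$ is marked. This is clear for $K=N$, so let $K<N$.

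Any $\tau$ consecutive events contain an insertion, because an unbuffered client arrives. An entry is therefore evicted within $K\tau$ events, and its client is inserted again within $\tau$ more. So every client is inserted during any $N\tau$ consecutive events of our interval.

Suppose that from event $u_0$ on, every event whose buffer meets a set $T$ of clients is marked. This holds for $T=\{j\}$ and $u_0=t-R$. If some client lies outside $T$, the next $2N\tau$ events contain two successive insertions, first of some $i\in T$ and then of some $i'\notin T$. Since $K\ge2$, client $i$ is still buffered at the second insertion, so that event is marked. Each later arrival of $i'$ has the previous arrival of $i'$ as a parent, so it is marked too. From the next arrival of $i'$ on, every event whose buffer contains $i'$ therefore has a marked parent. Thus $T\cup\{i'\}$ has the same property from $u_0+(2N+1)\tau$ on. As $(N-1)(2N+1)\tau\le R$, the claim follows.

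\emph{(b) Contraction.} Let $\tilde\xi$ equal $\xi$ before $t-R$ and follow the exact recursion on $[t-R,t]$. Projections are nonexpansive, so $\|\xi^t-\tilde\xi^t\|\le\sum_{s=t-R}^t\varepsilon_s$. Put $\delta^u=\tilde\xi^u-\zeta^u$, and let $m$ be the maximum of $\|\delta^s\|$ over the times $s\ge0$ with $t-R-2\tau\le s<t-R$. Then $\|\delta^u\|\le m$ on $[t-R,t]$.

For $u$ in this interval and $i\in B_u$, write $s=s_i(u)$ and $g_i=\Pi_i\tilde\xi^s-\Pi_i\zeta^s\in V_i$. The variance identity and the firm nonexpansiveness of projections give
\begin{align*}
\|\delta^u\|^2&=\sum_{i\in B_u}w_i^u\big(\|g_i\|^2-\|g_i-\delta^u\|^2\big),\\
\|g_i\|^2&\le\|\delta^s\|^2-\|\delta^s-g_i\|^2 .
\end{align*}
With $D_u=m^2-\|\delta^u\|^2\ge0$, it follows for each $i\in B_u$ that
\[
D_u\ge\omega\big(D_s+\|\delta^s-g_i\|^2+\|g_i-\delta^u\|^2\big).
\]
Apply this along a chain of parents from $t$ to an event whose buffer contains $j$, and once more with $i=j$. There are at most $R+1$ applications, and the increments contain a path from $\delta^t$ to a point of $V_j$. By Cauchy--Schwarz,
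\[
D_t\ge\frac{\omega^{R+1}}{2R+2}\,\dist(\delta^t,V_j)^2 .
\]
Since $\bigcap_jV_j=\{0\}$, some $j$ has $\dist(\delta^t,V_j)\ge c\|\delta^t\|$. So $\|\delta^t\|\le\kappa m$ for a constant $\kappa<1$.

\emph{(c) Induction.} Choose $r<1$ with $\kappa r^{-R-2\tau}<1$, and put $\mu_t=\max_{s\le t}r^{t-s}\varepsilon_s$. For $t<R+\tau$, the claim follows from $\|\xi^t-\zeta^t\|\le\sum_{s\le t}\varepsilon_s$. For later $t$, part (b), the induction hypothesis, and $\mu_s\le r^{s-t}\mu_t$ give
\[
\|\xi^t-\zeta^t\|\le\big(\kappa r^{-R-2\tau}C+(R+1)r^{-R}\big)\mu_t .
\]
This is at most $C\mu_t$ if $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $V_i$ consist of the vectors of $H$ that are constant on $Y_i$. Connectedness gives $\bigcap_iV_i=\{0\}$. Lemma~\ref{lem:stable} with $\xi^t=0$ shows that $\|\zeta^t\|\le C$ for all $t$. The sequence $\lambda\zeta^t$ solves the recursion for the sets $\lambda\cC_i\subset V_i$, and the constants of that lemma do not depend on $\lambda$.

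Consider exact gradients and fix $x$. Suppose that $\|\theta^s(x)\|\le\sqrt Q$ for all $s<t$. By Lemma~\ref{lem:local}, the residuals $\varepsilon_s$ of the sequence $\theta^s(x)$ are at most $C$ up to time $t$. Lemma~\ref{lem:stable} then gives \eqref{eq:law}. In particular $\|\theta^t(x)\|\le C\lambda\le\sqrt Q$, which closes the induction.

For SGD, fix $t$ and put
\[
\nu_s=\nu+\log|\mathcal X|+2\log(t-s+2)\le Q^{1/3}.
\]
Call the job returned at event $s\le t$ \emph{bad} if, at some input, its starting logits have norm at most $\sqrt Q$ and the bound of Lemma~\ref{lem:local} with parameter $\nu_s$ fails. The minibatches of a job are independent of its starting point. So the probability that some job is bad is at most $e^{-\nu}\sum_{n\ge2}n^{-2}\le e^{-\nu}$.

Suppose that no job is bad. The same induction keeps all norms below $C\lambda+CQ^{1/3}\le\sqrt Q$. Every buffered job was returned within the last $\tau$ events, so $\varepsilon_s\le C(\nu+\log(t-s+2))$. Lemma~\ref{lem:stable} now bounds the error at time $t$ by $C\nu$.
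\end{proof}

\section{The Constant Term}\label{s:const}

We return to the notation of Section~\ref{s:local}.

\begin{lemma}\label{lem:const}
Use exact gradients and fix $C_0,\epsilon>0$. Let $z^0\in H$ satisfy $\|z^0\|\le C_0\lambda$ and $z_k^0\ge-(d/L-\epsilon)\lambda$ for all $k\notin Y$. Then, uniformly in such $z^0$ and up to a term independent of $l$,
\[
z_l^M=\begin{cases}\log(\eta MPq_lL/d)+o(1),&l\in Y,\\ o(1),&l\notin Y.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $u$ equal $\log q_l$ on $Y$ and $-\lambda$ elsewhere. Its loss exceeds the entropy of $q$ by at most $L/Q$. The standard bound for gradient descent on a smooth convex function gives
\[
\mathrm{KL}(q\,\|\,p^n)\le\frac LQ+\frac{\|z^0-u\|^2}{2\eta Pn}.
\]
So $p^n=q+o(1)$ uniformly for $n\ge n_0=\lceil\sqrt Q\rceil$. This settles the case $d=L$. Let $d<L$ and $\beta=(L-d)/d$.

We have $Z_n\ge1$, and $Z_n\ge e^{h_n}\ge U_n^\beta$ by \eqref{eq:clock}. Thus $\Delta U_n\le\min(1,U_n^{-\beta})$. Once the clock exceeds $n^{d/L}$, each increment is at most $n^{d/L-1}$. Hence $U_n\le3n^{d/L}$.

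Put $\sigma_n=U_n/Q^{d/L}$. For $n\le M$ this sequence is bounded, its increments are $o(1)$, and $\sigma_{n_0}=o(1)$. The hypothesis on $z^0$ and \eqref{eq:clock} give $A_k^{n_0}=o(Q^{d/L})$. Since $p_k^n=o(1)$ after $n_0$, equation \eqref{eq:incr} gives, uniformly for $n_0\le n\le M$,
\[
A_k^n=Q^{d/L}(\sigma_n+o(1)),\quad e^{h_n}=Q^{1-d/L}(\sigma_n^\beta+o(1)).
\]
Let $g$ be the geometric mean of $q$ on $Y$. Then $e^{h_n}\Delta U_n=\eta P(g+o(1))$. Sum this over $n_0\le n<M$ and divide by $Q$. The left side is a Riemann sum for $\int\sigma^\beta d\sigma$, so
\[
\frac{\sigma_M^{\beta+1}}{\beta+1}=\frac{\eta MPg}{Q}+o(1).
\]
As $\beta+1=L/d$, we obtain $A_k^Me^{h_M}=(1+o(1))\,\eta MPgL/d$. Finally, $z_l^M-h_M=\log(q_l/g)+o(1)$ on $Y$. Together these give the stated value of $z_l^M-z_k^M$ for all $l\in Y$ and $k\notin Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
With balancing weights, every job starts at a bounded point by Theorem~\ref{thm:law}. With equal sizes, every job starts at $0$ or at $\lambda(W-\frac dL\one)+O(1)$, and all $W_k\ge\omega$. Lemma~\ref{lem:const} applies in both cases. Substitute $MPq_l=m_iQf_{il}P(x\mid l)$ and average over the clients.
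\end{proof}

\section{Proof of Theorem~\ref{thm:features}}\label{s:feat}

\subsection{Geometry of the Local Loss}
All iterates lie in $\Theta=\{\theta:\sum_l\theta_l=0\}$. The features span their ambient space, so the largest spread of the logits is a norm on $\Theta$. Fix a client and drop its index. For $a\ge0$, let $\cD^a$ be the set of $\theta\in\Theta$ whose rows agree on $Y$ and satisfy
\[
\langle\theta_l-\theta_k,\psi(x)\rangle\ge a\qquad(l\in Y,\ k\notin Y,\ x\in\mathcal X).
\]
Then $\cD^a=av+\cD^0$.

Let $F^Y$ be the loss with the softmax restricted to $Y$. It depends only on the differences of the rows in $Y$ and is at least $c$ times their norm. It therefore has a minimizer $\hat\theta\in\Theta$. Put $\cE(\theta)=F(\theta)-F^Y(\hat\theta)$. If $z(x)$ denotes the logits of $\theta$, then
\[
\cE(\theta)=F^Y(\theta)-F^Y(\hat\theta)+\sum_xP_i(x)\log(1+R_x),
\]
where $R_x=\sum_{k\notin Y}e^{z_k(x)}\big/\sum_{l\in Y}e^{z_l(x)}$. So $\cE\ge0$, and
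\begin{equation}\label{eq:up}
\cE(\hat\theta+y)\le Ce^{-a}\qquad(y\in\cD^a).
\end{equation}
In the other direction, with $\cE=\cE(\theta)$,
\begin{equation}\label{eq:down}
\dist(\theta,\cD^a)\le C\big(1+\cE+\log(1+e^a\cE)\big).
\end{equation}
Indeed, the rows in $Y$ differ by at most $C(1+\cE)$. Also $R_x\le e^{C\cE}-1\le C\cE e^{C\cE}$, so every margin falls short of $a$ by at most the right side of \eqref{eq:down}. Replacing the rows in $Y$ by their mean and adding a multiple of $v$ of this order gives a point of $\cD^a$.

Finally, let $y\in\cD^0$. For $l\in Y$ and $k\notin Y$, the row $y_l-y_k$ defines a nonnegative affine function on $\chi(\mathcal X)$. Since the features are centered, its bias $\beta_k$ is at least $c\|y_l-y_k\|$. The rows sum to zero, so $\langle v,y\rangle=\frac dL\sum_{k\notin Y}\beta_k$. Hence there is $\rho>0$, which we take common to all clients, with
\begin{equation}\label{eq:sharp}
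\langle v,y\rangle\ge2\rho\|y\|\qquad(y\in\cD^0).
\end{equation}
For $d=L$ this is trivial, since $\cD^0=\{0\}$.

\subsection{Gradient Descent}
We show that for every starting point $\theta\in\Theta$,
\begin{equation}\label{eq:corner}
\|G(\theta)-\lambda v\|\le(\|\theta\|-\rho\lambda)_++C .
\end{equation}
The loss is $\frac12\max_x\|\psi(x)\|^2$-smooth, so $\eta\|\nabla F\|^2\le\cE$. By convexity, the local iterates $\vartheta_n$ therefore satisfy, for every $u$,
\begin{equation}\label{eq:fejer}
\|\vartheta_{n+1}-u\|^2\le\|\vartheta_n-u\|^2-\eta\cE(\vartheta_n)+2\eta\cE(u).
\end{equation}
As in~\cite{soudry}, we track the residual $y_n=\vartheta_n-\hat\theta-v\log n$. By \eqref{eq:sharp}, $\langle v,y_n\rangle\ge2\rho\|y_n\|-C\dist(y_n,\cD^0)$. Apply \eqref{eq:down} with $a=\log n$. For all $n$ beyond a constant $n_0$, this gives
\[
\langle v,y_n\rangle+\tfrac12\eta n\,\cE(\vartheta_n)\ge2\rho\|y_n\|-C .
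\]
Let $\delta_n=\log(1+1/n)\in[\frac1{2n},\frac1n]$. Take $u=\hat\theta+v\log(n+1)$ in \eqref{eq:fejer} and use \eqref{eq:up}:
\begin{align*}
\|y_{n+1}\|^2&\le\|y_n-\delta_nv\|^2-\eta\cE(\vartheta_n)+C/n\\
&\le\|y_n\|^2-2\delta_n\big(2\rho\|y_n\|-C\big).
\end{align*}
Thus $\|y_{n+1}\|\le\|y_n\|-\rho\delta_n$ while $\|y_n\|$ exceeds a constant, and $\|y_{n+1}\|\le C$ otherwise. Gradients are bounded, so $\|y_{n_0}\|\le\|\theta\|+C$. Since $\sum_{n=n_0}^{Q_i-1}\delta_n=\lambda+O(1)$, we obtain \eqref{eq:corner}.

Part (a) follows from \eqref{eq:corner} by induction, because every parent has norm at most $\rho\lambda/2+C\le\rho\lambda$.

For (b), choose $j$ and $t$ as in the proof of Theorem~\ref{thm:balance}. Either a parent of $t$ has norm above $\rho\lambda$, or $\theta^t=\lambda\sum_iw_i^tv_i+O(1)$. In both cases, one of the given events has a model of norm at least $c\lambda$, and hence test loss at least $c\lambda$.

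For (c), \eqref{eq:corner} gives $\|\theta^s\|\le Cs\lambda$ for all $s$. Sum \eqref{eq:fejer} with $u=\hat\theta+\lambda v$, and use that the loss decreases along the run. Every job started at $s\le Q^{1/4}$ ends with $\cE\le C\lambda^2/\sqrt Q$. By \eqref{eq:down}, it ends within $C$ of $\cD^{\lambda/3}$. Thus, at every input, each buffered model has $z_k-z_l\ge-C$, and one has $z_k-z_l\ge\lambda/3-C$. The weighted average is at least $\omega\lambda/3-C>0$.

\subsection{Proximal Training}
Fix $C_0$ and let $\|\theta\|\le C_0\lambda$. Let $\bar\theta$ be the projection of $\theta$ onto $\cD^\lambda$, and put $\Delta=\|\theta-\bar\theta\|=O(\lambda)$. Write $u=\hat\theta+\bar\theta$ and $y=G(\theta)$. Strong convexity of the proximal objective and \eqref{eq:up} give
\[
2\eta Q_i\cE(y)+\|y-\theta\|^2+\|y-u\|^2\le C+(\Delta+C)^2 .
\]
Hence $\cE(y)\le C\lambda^2/Q$, and \eqref{eq:down} gives $\dist(y,\cD^\lambda)\le C\log\lambda$. So $\|y-\theta\|\ge\Delta-C\log\lambda$. Substituting this back yields $\|y-\bar\theta\|\le C\sqrt{\lambda\log\lambda}$.

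Since the features are centered, discarding all parameters except the biases maps $\cD^\lambda$ into $\lambda\cC\subset\cD^\lambda$. This map is the orthogonal projection onto $H$. Therefore a point of $H$ has the same projection onto $\cD^\lambda$ as onto $\lambda\cC$, and $\lambda\zeta^t$ solves the recursion for the sets $\cD_i^\lambda$.

Apply Lemma~\ref{lem:stable} in $\Theta$, with $V_i$ the models whose rows agree on $Y_i$. Choose $C_0$ so that $\|\zeta^t\|\le C_0-1$ for all $t$. Induction on $t$ gives $\|\theta^t-\lambda\zeta^t\|\le C\sqrt{\lambda\log\lambda}$, which keeps $\|\theta^t\|\le C_0\lambda$. \hfill$\blacksquare$

\end{document}
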